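# Data Selection for Exact Subspace Clustering beyond Independent Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2014) showed that fewer than $2r$ instances of a rank-$r$ dataset suffice for exact subspace clustering when the subspaces are independent. We determine how far this result extends. Consider noise-free data on at most $k$ subspaces whose dimensions add up to at most $\delta$ more than the dimension of their sum. We prove that a rule which keeps or discards each instance on arrival must keep $L(r,k,\delta)$ instances in the worst case, where $L$ is an explicit count of integer partitions. The bound is exact: we give an algorithm, linear in the number of instances, that never keeps more. The count is $2r-1$ for $\delta=0$ and is linear in $r$ for every fixed $\delta$. For $r,k\ge\delta+2$ it is $r\exp((\pi\sqrt{2/3}+o(1))\sqrt\delta)$. Unrestricted access to the data does not improve this exponent if the selection must preserve the set of admissible models that fit the data.

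## Introduction

Subspace clustering seeks the subspaces $\mathcal S_1,\dots,\mathcal S_k$ underlying unlabeled instances $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$. Wang et al. (2014) solve it in time linear in $n$ by selecting a few instances, clustering them with a base method, and classifying the others. Their central result is that, for $k$ independent subspaces of total dimension $r$, at most $2r-k$ selected instances determine the subspaces whenever the full data do.

This count can improve by at most a factor of two, because the selection must span the data. The real limitation is independence. Their algorithm expands instances in a basis and merges the basis vectors that occur together. A single linear relation among the subspaces can make it merge different clusters.

In this paper we ask what $\delta$ such relations cost. The answer is

$$L(r,k,\delta)=\#\{\lambda\in\mathbb Z^k:\ r>\lambda_1\ge\dots\ge\lambda_k\ge0,\ \ \lambda_2+\dots+\lambda_k\le\delta+1\}.\tag{1}$$

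For $r,k\ge\delta+2$ the first values are as follows.

| $\delta$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $L$ | $2r-1$ | $4r-4$ | $7r-10$ | $12r-22$ |

Our contributions, all for noise-free data and exact arithmetic, are the following.

- We construct data on which every one-pass selection rule that permits exact recovery keeps $L$ instances. Every prefix of these data determines its subspaces uniquely.
- We match this bound exactly. The main tool is a determinant showing that $L$ monomials, chosen without seeing the data, separate a point from any admissible union of subspaces, however large the subspaces are.
- We prove lower bounds for selection with unrestricted access to the data. On arbitrary data they match the exponent of $L/r$. On data that determine their subspaces, $r\,2^{\Omega(\sqrt\delta)}$ instances are still needed when $r$ and $k$ are large enough.

The next two sections fix notation and review earlier work. We then present the algorithm and the lower bounds. The proofs follow the references.

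## Notation and Assumptions

Fix integers $r,k\ge2$ and $\delta\ge0$. The data have rank at most $r$, and $\mathbf X_{\mathcal I}$ denotes the columns indexed by $\mathcal I\subset[n]$. We write $\mathbb N=\{0,1,2,\dots\}$.

The *defect* of a list of subspaces is
$$\sum_i\dim\mathcal S_i-\dim\sum_i\mathcal S_i .$$
It is the dimension of the kernel of the summation map $\bigoplus_i\mathcal S_i\to\sum_i\mathcal S_i$, so it does not increase when the subspaces shrink. A *model* is a list of $k$ subspaces, possibly zero, with defect at most $\delta$. A model *covers* every subset of the union of its members.

**Assumption 1 (Identifiability).** *Some model $\mathcal A$ covers $\mathbf X$, and every model that covers $\mathbf X$ covers the whole union of $\mathcal A$.*

We then say that $\mathbf X$ *identifies* $\mathcal A$. The union of $\mathcal A$, and hence its maximal members, are determined by $\mathbf X$. For $\delta=0$ this corresponds to the two assumptions of Wang et al.: the subspaces are independent, and no cluster splits into independent parts.

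A selection $\mathcal I$ is *faithful* if every model that covers $\mathbf X_{\mathcal I}$ covers $\mathbf X$. Under Assumption 1, this says exactly that $\mathbf X_{\mathcal I}$ identifies the same model as $\mathbf X$. This is the guarantee in Theorem 1 of Wang et al.

Let $\Lambda$ be the set counted in (1). Let $Q$ be the number of possible tails $\mu=(\lambda_2,\dots,\lambda_k)$. These are the partitions with at most $k-1$ parts, each at most $r-1$, and sum at most $\delta+1$. Then
$$L=\sum_\mu(r-\mu_1)\le rQ,\qquad Q\le\sum_{j\le\delta+1}p(j)=\exp\big(\pi\sqrt{2\delta/3}+O(\log(\delta+2))\big),\tag{2}$$
where $p$ is the partition function (Hardy and Ramanujan 1918). The bound on $Q$ is an equality when $r,k\ge\delta+2$.

## Related Work

### Data Selection

The bound $2r-k$ of Wang et al. uses the exact number of subspaces. It becomes $2r-1=L(r,k,0)$ when only an upper bound on that number is known. Dyer et al. (2015) and You et al. (2020) give further selection methods, again with guarantees for independent subspaces.

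For arbitrary subspaces one can use the Veronese embedding of generalized PCA (Vidal, Ma, and Sastry 2005), which has dimension $\binom{r+k-1}{k}$. This equals $L$ once $\delta+1\ge(k-1)(r-1)$.

The closest work we know is that of Dao et al. (2025). In our terms, they show that a minimal set not covered by $k$ subspaces of dimension at most $s$ has at most $\binom{s+k}{k}$ points, and that a lattice simplex attains this bound. A bound that uses only the dimensions of the subspaces must therefore be exponential in $\min(s,k)$, whereas ours is linear in $r$ at fixed defect. We use the standard linear independence argument for polynomials, as they do. Their simplex, which is classical in interpolation, is a building block in Theorems 4 and 5.

### Matroid Connectivity and Rigidity

Murty (1974) proved that a minimally connected matroid of rank $r\ge3$ has at most $2r-2$ elements. Mader (1971) proved that a minimally $\kappa$-connected graph on $v$ vertices has at most $\kappa v-\binom{\kappa+1}2$ edges. Jordán showed that the edges of such a graph are independent in the $\kappa$-dimensional rigidity matroid (see Garamvölgyi and Jordán 2022, Theorem 4.4). That result suggested the case $k=2$ of our feature map.

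## Methodology

### Data Selection

Draw independent standard Gaussian linear forms $y_0,\dots,y_{r-1}$ on $\mathbb R^d$, and define
$$\phi(\mathbf x)=\big(y_{\lambda_1}(\mathbf x)\cdots y_{\lambda_k}(\mathbf x)\big)_{\lambda\in\Lambda}\in\mathbb R^L .$$

**Algorithm 1 (Data Selection).**

1. Set $\mathcal I=\emptyset$ and $W=\{\mathbf 0\}\subset\mathbb R^L$.
2. For $l=1,\dots,n$: if $\phi(\mathbf x_l)\notin W$, add $l$ to $\mathcal I$ and replace $W$ by $W+\mathbb R\phi(\mathbf x_l)$.
3. Return $\mathcal I$ and $W$.

**Theorem 1.** *For any fixed data of rank at most $r$, Algorithm 1 selects at most $L$ instances. With probability one, the selection is faithful and takes $O(n(rd+L^2))$ arithmetic operations.*

### Clustering and Classification

Under Assumption 1, exhaustive search over the labelings of $\mathbf X_{\mathcal I}$ recovers the subspaces at a cost independent of $n$. The other instances are then classified by membership. For continuously distributed data no search is needed.

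**Theorem 2.** *Consider a model whose sum has dimension at most $r$ and in which no nonzero member is contained in another member. Draw the instances independently, each from a density on one nonzero member, with at least $Q\dim\mathcal S_i$ instances from $\mathcal S_i$. With probability one, $\mathbf x_p$ and $\mathbf x_q$ come from the same member if and only if $\phi(\mathbf x_p+\mathbf x_q)\in W$. Hence the data are clustered exactly in $O(nk(rd+L^2))$ operations.*

By (2), this cost is polynomial in $r$ as long as $\delta=O(\log^2r)$.

## Theoretical Analysis

### One-Pass Selection

A *one-pass rule* reads the instances in order, without knowing $n$, and irrevocably keeps or discards each one. It may use randomness and unlimited time and memory. A *base method* is any procedure that sees only the kept instances.

**Theorem 3 (Exact Lower Bound).** *There is a sequence of $L$ integer vectors in $\mathbb R^r$ with the following properties.*

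*(a) Every prefix satisfies Assumption 1, and each of its instances lies in exactly one member of the identified model.*

*(b) Suppose a one-pass rule and a base method recover the identified union on each prefix with probability at least $1-\varepsilon$. Then the rule keeps at least $(1-2\varepsilon)L$ of the vectors in expectation.*

By Theorems 1 and 3, the optimal worst-case size for one-pass selection with almost sure recovery is exactly $L(r,k,\delta)$, for all $r,k,\delta$.

### Unrestricted Selection

Let $N=N(r,k,\delta)$ be the least number such that every dataset of rank at most $r$ has a faithful selection of size at most $N$. Theorem 1 gives $N\le L\le rQ$.

**Theorem 4.** *We have $N\ge rQ^{1-o(1)}$ as $Q\to\infty$, uniformly in $r,k,\delta$. For $r,k\ge\delta+2$ and $\delta\to\infty$,*
$$N=r\exp\big(\pi\sqrt{2\delta/3}+O(\delta^{1/4}\log\delta)\big).$$
*For fixed $k$, we have $N=\Theta\big(r\min(r,\delta+1)^{k-1}\big)$.*

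The data in Theorem 4 need not satisfy Assumption 1. Exponential growth in $\sqrt\delta$ persists under that assumption, although we prove it with a smaller constant.

**Theorem 5.** *Let $t=1+\lfloor\sqrt{\delta+1}\rfloor$, and suppose $r\ge t$ and $k\ge\max(3t,r/t)$. There are data of rank at most $r$ satisfying Assumption 1 for which every faithful selection has size at least*
$$\lfloor r/t\rfloor\binom{2t-1}{t}=\Omega\big(r\,4^{\sqrt\delta}(\delta+1)^{-3/4}\big).$$

### A Consequence for Matroids

The case $k=2$ extends Mader's bound from graphs to representable matroids. A matroid is *vertically $\kappa$-connected* if every partition $(A,B)$ of its ground set with $\operatorname{rk}A+\operatorname{rk}B-\operatorname{rk}(A\cup B)\le\kappa-2$ has a spanning side. It is *minimally* so if deleting any element destroys this property.

**Corollary 6.** *Let $r\ge\kappa\ge2$. A minimally vertically $\kappa$-connected matroid of rank $r$ that is representable over some field has at most $\kappa r-\binom\kappa2$ elements.*

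## Conclusions

Selection of size linear in the rank survives any fixed number $\delta$ of linear relations among the subspaces, and its worst-case cost is exponential in $\sqrt\delta$. We have found the exact optimum for one-pass rules and the optimal exponent for unrestricted faithful selection. The optimal exponent for unrestricted selection under Assumption 1 remains open, as does stability under noise.

## Proof of Theorems

### Key Lemmas

Lemmas 7 and 8 hold over any infinite field. "Generic" means outside the zero set of a nonzero polynomial, which may depend on the model and the point.

**Lemma 7 (Separation).** *Let $\dim V\le r$, let $(\mathcal S_1,\dots,\mathcal S_k)$ be a model in $V$, and let $\mathbf x\in V$ lie in no member. For generic $y_0,\dots,y_{r-1}\in V^*$, some linear combination $f$ of the coordinates of $\phi$ vanishes on every $\mathcal S_i$ and has $f(\mathbf x)\ne0$.*

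*Proof.* Generically the $y_j$ span $V^*$, and $y_0$ is nonzero at $\mathbf x$ and not identically zero on any nonzero member. The span of the coordinates of $\phi$ then contains every product
$$\ell\,y_{c_1}\cdots y_{c_{k-1}},\qquad \ell\in V^*,\quad 0\le c_i<r,\quad \sum_i c_i\le\delta+1.\tag{3}$$
To see this, expand $\ell$ in the $y_j$. In each resulting monomial, the indices other than a largest one sum to at most $\sum_ic_i$.

If $\mathbf x\notin\sum_i\mathcal S_i$, take $f=\ell y_0^{k-1}$, where $\ell$ vanishes on the sum and not at $\mathbf x$. Otherwise, add to $\mathcal S_k$ a complement of $\sum_i\mathcal S_i$ in $V$. This preserves the defect and leaves $\mathbf x$ uncovered. We may thus assume that the summation map $\pi:\bigoplus_i\mathcal S_i\to V$ is onto. Let $\rho_1,\dots,\rho_e$ be a basis of its kernel, so that $e\le\delta$.

*A filtration.* The space $U=\pi^{-1}(\operatorname{span}\mathbf x)$ has dimension $e+1$. Put
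$$U_i=\{u\in U:u_1=\dots=u_{i-1}=0\},\qquad P_i=\{u_i:u\in U_i\}\subset\mathcal S_i,\qquad b_i=\dim P_i .$$
Then $b_i=\dim U_i-\dim U_{i+1}$, so $\sum_ib_i=e+1$. Since $\mathbf x\notin\mathcal S_i$, we have $b_i<r$. Also $b_k=0$, because $P_k\subset\mathcal S_k\cap\operatorname{span}\mathbf x$. These spaces do not depend on the $y_j$. Hence, generically,
$$y_0,\dots,y_{b_i}\text{ restrict to a basis of }(P_i\oplus\operatorname{span}\mathbf x)^*\quad\text{for every }i.\tag{4}$$

*The determinant.* For parameters $\tau=(\tau_1,\dots,\tau_{r-1})$, define $e+1$ functionals on $\bigoplus_i\mathcal S_i$ by
$$\sigma_{ij}(u)=y_j(u_i)-\tau_jy_0(u_i),\qquad 1\le i<k,\quad1\le j\le b_i .$$
For $\mathbf z\in V$ choose $\tilde{\mathbf z}\in\pi^{-1}(\mathbf z)$. Let $D(\mathbf z,\tau)$ be the determinant whose row $(i,j)$ lists the values of $\sigma_{ij}$ at $\rho_1,\dots,\rho_e,\tilde{\mathbf z}$. It is independent of the choice of $\tilde{\mathbf z}$ and is linear in $\mathbf z$.

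Expand $D$ by splitting each row into its two terms. If two rows with the same $i$ both use the second term, they are proportional and the contribution is zero. With $\tau_0=1$, we therefore have
$$D(\mathbf z,\tau)=\sum_{0\le c_i\le b_i}\ell_c(\mathbf z)\,\tau_{c_1}\cdots\tau_{c_{k-1}}$$
for some $\ell_c\in V^*$. Define $f=\sum_c\ell_c\,y_{c_1}\cdots y_{c_{k-1}}$. Each term has the form (3). Whenever $y_0(\mathbf z)\neq0$,
$$f(\mathbf z)=y_0(\mathbf z)^{k-1}D(\mathbf z,\tau(\mathbf z)),\qquad\text{where }\tau_j(\mathbf z)=y_j(\mathbf z)/y_0(\mathbf z).$$

*Vanishing on the model.* Let $\mathbf z\in\mathcal S_i$ with $y_0(\mathbf z)\ne0$. Choose $\tilde{\mathbf z}$ to have $\mathbf z$ in position $i$ and zeros elsewhere. At $\tau=\tau(\mathbf z)$ the last column of the determinant is zero. Thus the polynomial $y_0f$ vanishes on $\mathcal S_i$, and so does $f$ if $\mathcal S_i$ is nonzero. Also $f(\mathbf 0)=0$.

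*Nonvanishing at $\mathbf x$.* Take $\tau=\tau(\mathbf x)$. The vectors $\rho_1,\dots,\rho_e,\tilde{\mathbf x}$ form a basis of $U$. It suffices to show that no nonzero $u\in U$ is annihilated by all the $\sigma_{ij}$.

Let $u_i$ be the first nonzero component of $u$. Then $u_i\in P_i$ and $i<k$. The vector
$$\mathbf v=u_i-\frac{y_0(u_i)}{y_0(\mathbf x)}\,\mathbf x$$
is a nonzero element of $P_i\oplus\operatorname{span}\mathbf x$. It satisfies $y_0(\mathbf v)=0$ and $y_j(\mathbf v)=\sigma_{ij}(u)$ for $1\le j\le b_i$. By (4), one of these values is nonzero. ∎

Call a sequence *informative* if, for each term, some model covers all earlier terms but not that term.

**Lemma 8.** *An informative sequence in a space of dimension at most $r$ has length at most $L$.*

*Proof.* Choose the $y_j$ so that Lemma 7 applies to each term and its model. Then no feature vector lies in the span of the earlier ones. ∎

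**Lemma 9.** *Let $w_l,a_l\in\mathbb N$ for $l\in[v]$, and put $T_l=w_1+\dots+w_l$. If $T_v<r$, $\sum_la_l\le k-1$ and $\sum_la_lT_l\le\delta+1$, then*
$$N\ge(r-T_v)\prod_l\binom{w_l+a_l}{a_l}.$$

*Proof.* Discard the indices with $w_l=0$, and write $T=\sum_l w_l$. Let $Z_l$ consist of the points of $\mathbb N^{w_l}$ with coordinate sum at most $a_l$, and let $Z=\prod_lZ_l\subset\mathbb R^T$. Besides the coordinates $z_{l,1},\dots,z_{l,w_l}$ of block $l$, we use the affine function $z_{l,0}=a_l-\sum_{i\ge1}z_{l,i}$. Take as data all points
$$(\mathbf e_s,z)\in\mathbb R^{r-T}\times\mathbb R^T,\qquad s\in[r-T],\quad z\in Z.$$
We show that each such point is missed by a model covering all the others. A faithful selection must then keep every point.

Fix $(\mathbf e_s,z)$. For each $l$, each $0\le i\le w_l$ and each integer $0\le c<z_{l,i}$, form the affine flat
$$F=\{z':\ z'_{l,i}=c,\ \ z'\text{ agrees with }z\text{ on all blocks after }l\}.$$
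Block $l$ contributes $a_l$ flats of dimension $T_l-1$, and none contains $z$. These flats cover $Z\setminus\{z\}$. Indeed, in the last block where $z'$ differs from $z$, both have $w_l+1$ nonnegative integer entries summing to $a_l$, so some entry of $z'$ is smaller.

Take the linear spans of the sets $\{\mathbf e_s\}\times F$, together with the hyperplane on which coordinate $s$ is zero. These at most $k$ subspaces cover exactly the other data points. If there are no flats, the defect is zero. Otherwise the subspaces span $\mathbb R^r$, and the defect is $(r-1)+\sum_la_lT_l-r\le\delta$. ∎

The next lemma uses a determinant of the kind studied by Schofield (1991).

**Lemma 10.** *Let $t\ge2$ and $q\ge1$. Proper subspaces of $\mathbb R^t$ whose dimensions sum to at most $q(t-1)$ lie in the zero set of a nonzero form of degree $q$.*

*Proof.* Drop zero subspaces, and add lines until the dimensions sum to $q(t-1)$. Let $B_1,\dots,B_s$ be basis matrices, so that $s\ge q$. Choose $\mathbf a_1,\dots,\mathbf a_s\in\mathbb R^q$, any $q$ of which are independent. The $qt\times qt$ determinant
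$$F_B(\mathbf z)=\det[\,B_1\otimes\mathbf a_1,\ \dots,\ B_s\otimes\mathbf a_s,\ \mathbf z\otimes I_q\,]$$
is a form of degree $q$ in $\mathbf z$. It vanishes at $\mathbf z=B_i\mathbf w$, since then $(B_i\otimes\mathbf a_i)\mathbf w=(\mathbf z\otimes I_q)\mathbf a_i$.

Suppose the columns of $[B_1,\dots,B_s]$ run $q$ times through $\mathbf e_1,\dots,\mathbf e_{t-1}$ in cyclic order. Each $B_i$ has at most $t-1$ columns, so each $\mathbf e_j$ occurs in $q$ different matrices. Hence $F_B(\mathbf e_t)\ne0$ for this choice.

As $F_B$ is polynomial in $B$, it is a nonzero form for a dense set of $B$. Approximate the given matrices from this set, normalize the forms, and pass to a convergent subsequence. The limit is the required form. ∎

### Proof of Theorem 1

The selected feature vectors are independent, so $|\mathcal I|\le L$.

Let $V=\operatorname{Range}(\mathbf X)$. There are finitely many models whose members are spanned by instances. With probability one, Lemma 7 applies to each of them and each instance it misses.

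Suppose a model covers $\mathbf X_{\mathcal I}$ but misses $\mathbf x_l$. Shrink each member to the span of the selected instances it contains. Lemma 7 gives a linear functional that vanishes on $W$ but not on $\phi(\mathbf x_l)$. This contradicts $\phi(\mathbf x_l)\in W$.

For the running time, skip zero instances, and evaluate the $y_j$ on each other instance in $O(rd)$ operations. Rescale the instance so that $y_0=1$, which only rescales its feature vector. Each nonconstant feature is a feature with one fewer nonzero index times one $y_j$, so all features cost $O(L)$. Testing and updating an echelon basis of $W$ costs $O(L^2)$. ∎

### Proof of Theorem 2

Fix the $y_j$. On $\mathcal S_i$, each feature is a linear form times one of $Q$ fixed monomials. Hence $W_i=\operatorname{span}\phi(\mathcal S_i)$ has dimension at most $Q\dim\mathcal S_i$.

While the samples from $\mathcal S_i$ span a proper subspace of $W_i$, the points whose features lie in that subspace are zeros of a nonzero polynomial on $\mathcal S_i$. The next sample therefore enlarges the span almost surely. Thus $W=\sum_iW_i$ almost surely, and the test accepts any two instances from the same member.

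If $\mathbf x_p$ and $\mathbf x_q$ come from different members $\mathcal S_i$ and $\mathcal S_j$, their sum has a density on $\mathcal S_i+\mathcal S_j$. No member contains this space, so the sum almost surely lies in no member. The $y_j$ are independent of the data, so Lemma 7 gives $\phi(\mathbf x_p+\mathbf x_q)\notin W$ almost surely.

Testing each instance against one representative of each cluster found so far takes at most $nk$ tests. ∎

### Proof of Theorem 3

*Construction.* For $\lambda\in\Lambda$, let $m_j(\lambda)$ be the number of entries equal to $j$. Put
$$\mathbf x_\lambda=(1,m_1(\lambda),\dots,m_{r-1}(\lambda)),$$
with coordinates numbered $0,\dots,r-1$. Write $\nu<\lambda$ if $m_j(\nu)<m_j(\lambda)$ at the largest $j$ where the two differ. Let $\mathcal A_\lambda$ consist of the subspaces
$$\mathcal S_{j,c}(\lambda)=\{\mathbf z:\ z_j=cz_0,\ \ z_i=m_i(\lambda)z_0\text{ for all }i>j\},\qquad 1\le j<r,\quad 0\le c<m_j(\lambda),$$
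padded with zero subspaces. There is one such subspace for each nonzero entry of $\lambda$, and $\dim\mathcal S_{j,c}=j$. None contains $\mathbf x_\lambda$. Their intersections with $\{z_0=1\}$ are pairwise disjoint.

*Defect.* If $\lambda$ has at most one nonzero entry, the defect is zero. Otherwise, $\mathcal S_{\lambda_1,0}$ has dimension $\lambda_1$ and satisfies $z_{\lambda_1}=0$, while every other nonzero member contains a vector with $z_{\lambda_1}\neq0$. The sum thus has dimension at least $\lambda_1+1$, and the defect is at most $\lambda_2+\dots+\lambda_k-1\le\delta$.

*Nesting.* Let $\nu<\lambda$, let $j$ be the largest index where their multiplicities differ, and put $c=m_j(\nu)$. The members $\mathcal S_{i,c'}(\nu)$ with $i\ge j$ are members of $\mathcal A_\lambda$. Those with $i<j$ lie in $\mathcal S_{j,c}(\lambda)$, and so does $\mathbf x_\nu$.

List the points and models in increasing order as $\mathbf x_1,\dots,\mathbf x_L$ and $\mathcal A_1,\dots,\mathcal A_L$. Let $\mathcal A_{L+1}$ have the single nonzero member $\mathbb R^r$. We have shown that the unions of these models increase, and that $\mathcal A_j$ covers $\mathbf x_1,\dots,\mathbf x_{j-1}$ but not $\mathbf x_j$.

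*Part (a).* We claim that $\mathbf x_1,\dots,\mathbf x_j$ identifies $\mathcal A_{j+1}$ for $0\le j\le L$. Otherwise some model covers this prefix but misses a point $\mathbf z$ covered by $\mathcal A_{j+1}$. By nesting,
$$\mathbf x_1,\dots,\mathbf x_j,\ \mathbf z,\ \mathbf x_{j+1},\dots,\mathbf x_L$$
is informative, contrary to Lemma 8. Each instance has $z_0=1$, so it lies in only one member.

*Part (b).* Run the rule and the base method on the prefixes of lengths $j-1$ and $j$, using the same randomness. If $\mathbf x_j$ is discarded, the two outputs agree. The correct outputs differ, because $\mathcal A_{j+1}$ covers $\mathbf x_j$ and $\mathcal A_j$ does not. Thus $\mathbf x_j$ is discarded with probability at most $2\varepsilon$. Summing over $j$ proves the claim. ∎

### Proof of Theorem 4

Put $a=\min(k-1,\delta+1)$ and $b=\min(r-1,\delta+1)$. Then $Q$ counts the partitions with at most $a$ parts, each at most $b$, and sum at most $\delta+1$. In particular, $Q\le(b+1)^a$ and $Q\le(a+1)^b$.

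*A general estimate.* Let $0<\eta<1$ and $\theta=1-\eta$. Divide $[b]$ into the sets
$$J_l=[b]\cap[\theta^{1-l},\theta^{-l}),\qquad l\in[v],\qquad v\le1+\eta^{-1}\ln b,$$
and put $w_l=|J_l|$. The *profile* of a partition records the number $a_l$ of its parts in each $J_l$. There are at most $(a+1)^v$ profiles, and at most $\prod_l\binom{w_l+a_l}{a_l}$ partitions have a given profile. So the profile of some counted partition satisfies
$$\prod_l\binom{w_l+a_l}{a_l}\ge Q/(a+1)^v .$$

Put $w'_l=\lfloor\theta w_l\rfloor$ and $T'_l=w'_1+\dots+w'_l$. Then $T'_l\le\theta^{1-l}$, which is at most every element of $J_l$. Hence $\sum_la_lT'_l\le\delta+1$. Also $\sum_la_l\le k-1$ and $r-T'_v\ge\eta r$, so Lemma 9 applies to $(w'_l,a_l)$.

The function $g(w)=\sum_{i=1}^{a_l}\ln(1+w/i)$ equals $\ln\binom{w+a_l}{a_l}$ at integers. It is increasing and concave, with $g(0)=0$. Therefore
$$g(w'_l)\ge g(\theta w_l)-g(1)\ge\theta g(w_l)-\ln(a+1).$$
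Combining these bounds gives
$$\ln(N/r)\ge(1-\eta)\ln Q-2(1+\eta^{-1}\ln b)\ln(a+1)-\ln(1/\eta).\tag{5}$$
For $r,k\ge\delta+2$ and large $\delta$, take $\eta=\delta^{-1/4}\ln\delta$. Together with (2) and $N\le rQ$, this proves the second assertion.

*Fixed $k$.* Lemma 9 with the single block $w_1=\lfloor b/(2a)\rfloor$, $a_1=a$ gives
$$N\ge\frac r2\binom{w_1+a}{a}\ge\frac r2\Big(\frac b{2a^2}\Big)^a.\tag{6}$$
If $a=k-1$, this matches $N\le r(b+1)^{k-1}$ up to a factor depending only on $k$. Otherwise $b\le\delta+1<k$, and both bounds are $\Theta(r)$. This proves the third assertion.

*Uniformity.* As $Q\to\infty$, we have $M=\max(a,b)\to\infty$. There are three cases.

1. Suppose $a,b\ge\ln^3M$, and let $q=\lfloor\ln^3M\rfloor$. For large $M$ we have $q^2\le M\le\delta+1$, so all partitions in a $q\times q$ box are counted and $Q\ge2^q$. Now (5) with $\eta=(\ln M)^{-1/2}$ gives $\ln(N/r)\ge(1-o(1))\ln Q$.
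2. Suppose $a<\ln^3M$, so that $b=M$. Then (6) gives $\ln(N/r)\ge(1-o(1))\,a\ln M$, while $\ln Q\le a\ln(M+1)$.
3. Suppose $b<\ln^3M$, so that $a=M$ and $r=b+1$. Lemma 9 with $w_1=b$ and $a_1=\lfloor a/b\rfloor$ gives $N\ge(a/b^2)^b$. Thus $\ln(N/r)\ge(1-o(1))\,b\ln M$, while $\ln Q\le b\ln(M+1)$. ∎

### Proof of Theorem 5

Let $Z=\{\mathbf m\in\mathbb N^t:\sum_im_i=t\}$, so that $|Z|=\binom{2t-1}t$. For $\mathbf m\in Z$, the $t$ hyperplanes
$$tz_i=c\sum_jz_j,\qquad i\in[t],\quad c=0,\dots,m_i-1,\tag{7}$$
miss $\mathbf m$ and cover $Z\setminus\{\mathbf m\}$, a set that spans $\mathbb R^t$. The products of their equations show that evaluation on $Z$ maps the forms of degree $t$ onto $\mathbb R^Z$. The two spaces have equal dimension, so no nonzero form of degree $t$ vanishes on $Z$.

Let $h=\delta-t(t-2)$. The choice of $t$ gives $0\le h\le2t-2$. Add a set $G$ of $h$ points, each outside all proper subspaces spanned by points of $Z$ and earlier points of $G$.

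We claim that no model consisting of proper subspaces of $\mathbb R^t$ covers $Z\cup G$. The dimensions in such a model would sum to at most $t+\delta=t(t-1)+h$. By the choice of $G$, each member satisfies
$$\dim\mathcal S_i\ge\dim\operatorname{span}(Z\cap\mathcal S_i)+|G\cap\mathcal S_i| .$$
Thus $Z$ would be covered by proper subspaces whose dimensions sum to at most $t(t-1)$. Lemma 10 would give a nonzero form of degree $t$ vanishing on $Z$, which is impossible.

Now place a copy of $Z\cup G$ in each of $g=\lfloor r/t\rfloor\le k$ independent $t$-dimensional subspaces $V_1,\dots,V_g$. Given a model covering these data, intersect its members with $V_s$. This does not increase the defect, so by the claim some member contains $V_s$. Hence the data identify $(V_1,\dots,V_g)$.

Finally, fix a point $\mathbf m$ in one copy of $Z$. In that copy take the hyperplanes (7) and the $h$ lines through the points of $G$. These $t+h\le k$ subspaces have defect $t(t-1)+h-t=\delta$. Add all the other $V_s$ to the first hyperplane, which leaves the defect unchanged. The resulting model covers every instance except $\mathbf m$.

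Every faithful selection therefore contains all $g|Z|$ such points. The asymptotic form follows from $g\ge r/(2t)$ and $\binom{2t-1}t\ge4^t/(4\sqrt t)$. ∎

### Proof of Corollary 6

Represent the matroid over an infinite extension field. For each element $e$, minimality gives a partition $(A,B)$ of the other elements that violates vertical $\kappa$-connectivity of the deletion. Neither side spans $e$, since adding $e$ to such a side would violate the connectivity of the original matroid.

The spans of $A$ and $B$ thus form a model, with $k=2$ and $\delta=\kappa-2$, that covers every element except $e$. Any ordering of the elements is therefore informative. By Lemma 8, their number is at most
$$L(r,2,\kappa-2)=\sum_{j=0}^{\kappa-1}(r-j)=\kappa r-\binom\kappa2 .\qquad∎$$
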